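\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\title{Conditioning of solutions to Sylvester and Lyapunov equations\\ beyond definite right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasi and Hashemi recently bounded the condition number of the solution to a Lyapunov equation with a strictly dissipative coefficient and a definite right-hand side. We extend their bound to Sylvester equations $AX-XB=C$ in which $A$ and $-B$ are positive stable and $C$ is any full-rank matrix whose condition number is below a threshold determined by the coefficients. For every strictly dissipative Lyapunov equation, both the threshold and the bound are exact, provided that the coefficient may be replaced by a direct sum of copies of itself. We then find the exact threshold in closed form for two classes: Hermitian coefficients with spectra in two disjoint intervals, and possibly nonnormal coefficients that lie, in norm, in two disjoint disks. For arbitrary $A$ and $B$ with no common eigenvalue, and again allowing direct sums of copies, we give a necessary and sufficient condition for all right-hand sides of condition number at most $k$ to have full-rank solutions.
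\end{abstract}

\section{The Sylvester equation and the conditioning of its solution}

Let $A\in\C^{m\times m}$ and $B\in\C^{n\times n}$, with $m\ge n$, have no common eigenvalue. For every $C\in\C^{m\times n}$, the Sylvester equation
\begin{equation}\label{eq:sylv}
AX-XB=C
\end{equation}
then has exactly one solution. We are interested in its condition number $\kappa_2(X)=\sigma_1(X)/\sigma_n(X)$, which we take to be infinite when $X$ is rank deficient.

This quantity matters in rounding error analysis. Higham~\cite{high93} shows that an ill-conditioned approximate solution can have a small residual and yet a large backward error, and he asks for conditions that make $X$ well conditioned~\cite[Ch.~16]{high02}.

Fasi and Hashemi~\cite{faha26} give a partial answer for the Lyapunov equation
\begin{equation}\label{eq:lyap}
AX+XA^*=C.
\end{equation}
With our sign convention, their main upper bound~\cite[Thm.~4]{faha26}, stated there for real matrices, is
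\begin{equation}\label{eq:FH}
\kappa_2(X)\le\kappa_2(A+A^*)\,\kappa_2(C)\qquad\text{if } A+A^*\succ0 \text{ and } C\succ0,
\end{equation}
where $\succ$ denotes the Loewner order. They also exhibit equations with well-conditioned indefinite data and arbitrarily ill-conditioned solutions. Their upper bound for~\eqref{eq:sylv} with diagonalizable coefficients~\cite[Prop.~1]{faha26} involves the condition number of the solution in the eigenvector bases, and so it is not an a priori bound.

The proof of~\eqref{eq:FH} compares $X$ with multiples of the identity in the Loewner order. This argument is no longer available when $C$ is indefinite or rectangular, or when $B\ne-A^*$. What can be said about $\kappa_2(X)$ if all that we know about $C$ is its condition number?

Our main result, Theorem~\ref{thm:main}, answers this question when $A$ and $-B$ have their eigenvalues in the open right half-plane. For~\eqref{eq:lyap} it reads
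\begin{equation}\label{eq:intro}
\kappa_2(X)\le\frac{\norm{H_A}}{s_k(A)}\,\kappa_2(C)\qquad\text{if } s_k(A)>0,
\end{equation}
where $H_A$ is the solution for $C=I$, and $s_k(A)$ is the value of a finite-dimensional extremal problem. For definite $C$ we can take $k=-1$, and~\eqref{eq:FH} follows. For any full-rank $C$ we can take $k=\kappa_2(C)$. Theorem~\ref{thm:sharp} is a converse for $A+A^*\succ0$ and $k\ge1$. Once $A$ is replaced by a direct sum of copies of itself, \eqref{eq:intro} is attained if $s_k(A)>0$, and the solution can be singular otherwise.

For two classes of coefficients the threshold on $\kappa_2(C)$ is explicit. If $A$ and $B$ are Hermitian with spectra in $[a_1,a_2]$ and $[b_1,b_2]$, where $b_2<a_1$, then Theorem~\ref{thm:explicit} gives
\[
\kappa_2(X)\le\frac{a_2-b_1}{a_1-b_2}\cdot\frac{(1+\delta)\,\kappa_2(C)}{1-\delta\,\kappa_2(C)}\qquad\text{if }\kappa_2(C)<\frac1\delta .
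\]
Here $\delta$ is a piecewise algebraic function of the cross-ratio of the intervals, and singular solutions occur in this class at $\kappa_2(C)=1/\delta$. There is a similar result for nonnormal coefficients and disks.

Earlier work falls mostly into three groups. The first concerns definite $C$. Yasuda and Hirai~\cite{yahi79} bound the extreme eigenvalues of the solution to~\eqref{eq:lyap}, and Kwon, Moon, and Ahn~\cite{kma96} survey many bounds of this kind. The comparison $\lambda_{\min}(C)H_A\preceq X\preceq\lambda_{\max}(C)H_A$ is classical, and Hewer and Kenney~\cite{heke88} use $H_A$ to measure the sensitivity of the equation. We therefore claim no novelty for the case $k=-1$ of~\eqref{eq:intro}. Horn, Luo, Xu, and Yang~\cite{hlxy26} give lower bounds for the smallest eigenvalue of a Hadamard product of positive semidefinite matrices, which apply to~\eqref{eq:lyap} when $A$ is also normal and $C\succeq0$.

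The second group concerns nonsingularity. Hearon~\cite{hear77} and de Souza and Bhattacharyya~\cite{debh81} relate it to controllability and observability, obtaining a characterization when $C$ has rank one. The third concerns singular value decay. The results of Beckermann and Townsend~\cite{beto19} and of Baker, Embree, and Sabino~\cite{bes15} bound $\kappa_2(X)$ from below. We know of no earlier work that determines the worst case of $\kappa_2(X)$, or the threshold for full rank, over general right-hand sides of given condition number.

We collect our tools in Section~\ref{sec:prelim}. Section~\ref{sec:general} gives a necessary and sufficient condition for arbitrary coefficients with disjoint spectra. Section~\ref{sec:main} contains the main bound and its converse, and Section~\ref{sec:explicit} the closed forms for intervals and disks. We end with examples in Section~\ref{sec:examples}.

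\section{Preliminaries}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the norm of $L^2=L^2(0,\infty)$. Eigenvalues of Hermitian matrices are numbered in decreasing order. We write $A^{(p)}=I_p\otimes A$ for the direct sum of $p$ copies of $A$.

\begin{definition}
A square matrix $A$ is \emph{positive stable} if its eigenvalues have positive real parts. It is \emph{strictly accretive} if $A+A^*\succ0$, that is, if $-A$ is strictly dissipative. For positive stable $A$ and $f\in L^2$, we set
\[
H_A=\int_0^\infty e^{-tA}e^{-tA^*}\,dt,\qquad \wh f(A)=\int_0^\infty f(t)\,e^{-tA}\,dt .
\]
\end{definition}

Thus $H_A\succ0$ solves $AH_A+H_AA^*=I$, and $\wh f$ is the Laplace transform of $f$. Strictly accretive matrices are positive stable. If $A$ and $D=-B^*$ are positive stable, we write~\eqref{eq:sylv} and its solution as
\begin{equation}\label{eq:stable}
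AX+XD^*=C,\qquad X=\int_0^\infty e^{-tA}\,C\,e^{-tD^*}\,dt .
\end{equation}
The following two estimates are standard.

\begin{lemma}\label{lem:basic}
The solution~\eqref{eq:stable} satisfies $\norm X\le\norm C\,\norm{H_A}^{1/2}\norm{H_D}^{1/2}$. If $A$ is strictly accretive, then $\kappa_2(H_A)\le\kappa_2(A+A^*)$.
\end{lemma}

\begin{proof}
The first claim follows by applying the Cauchy--Schwarz inequality to $x^*Xy$. For the second, note that $I=\int_0^\infty e^{-tA}(A+A^*)e^{-tA^*}dt$ lies between $\lambda_{\min}(A+A^*)H_A$ and $\lambda_{\max}(A+A^*)H_A$.
\end{proof}

The next lemma extracts from $X$ a two-sided multiple of $C$. The remainder is estimated by the usual factorization argument for Schur multipliers and completely bounded maps~\cite[Ch.~8]{paul02}.

\begin{lemma}\label{lem:split}
Let $A$ and $D$ be positive stable and let $\norm f=1$. Put $F_A=\wh f(A)$ and $R_A=H_A-F_AF_A^*$, and define $F_D$ and $R_D$ in the same way. Then $R_A,R_D\succeq0$, and the solution~\eqref{eq:stable} satisfies
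\begin{equation}\label{eq:split}
\bigl|x^*(X-F_ACF_D^*)y\bigr|\le\norm C\,(x^*R_Ax)^{1/2}(y^*R_Dy)^{1/2}
\end{equation}
for all $x$ and $y$. If $D=A$ and $C\succeq0$, then $X\succeq F_ACF_A^*$.
\end{lemma}

\begin{proof}
Write $e^{-tA}=\overline{f(t)}F_A+E_A(t)$, and similarly for $D$. Then $\int_0^\infty fE_A\,dt=0$ and $\int_0^\infty fE_D\,dt=0$. The cross terms in the integrals for $X$ and $H_A$ therefore vanish, and
\[
X-F_ACF_D^*=\int_0^\infty E_ACE_D^*\,dt,\qquad R_A=\int_0^\infty E_AE_A^*\,dt .
\]
The semidefiniteness claims are now immediate, and the Cauchy--Schwarz inequality gives~\eqref{eq:split}.
\end{proof}

We also need the matrix-valued form of von Neumann's inequality~\cite[Ch.~3]{paul02}.

\begin{lemma}\label{lem:vn}
Let $\norm{T-z_0I}\le r$, and let $G$ be a matrix of rational functions with no poles in the disk $|z-z_0|\le r$. Then the block matrix $G(T)$ satisfies $\norm{G(T)}\le\max_{|z-z_0|=r}\norm{G(z)}$.
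\end{lemma}

By the Cayley transform, $\norm{G(T)}\le\sup_{\operatorname{Re}z=0}\norm{G(z)}$ if $T$ is strictly accretive and $G$ is rational and bounded in the right half-plane. Combined with spectral factorization, this lets us replace several functions by one.

\begin{lemma}\label{lem:merge}
Let $T$ be strictly accretive, and let $f_1,\dots,f_r$ be linear combinations of functions $t^le^{-\lambda t}$ with $l\in\{0,1,\dots\}$ and $\operatorname{Re}\lambda>0$. If $\sum_j\norm{f_j}^2=1$, then there is $f\in L^2$ with $\norm f=1$ and
\[
\sum_j\wh f_j(T)^*\wh f_j(T)\preceq\wh f(T)^*\wh f(T).
\]
\end{lemma}

\begin{proof}
Write $\wh f_j=p_j/q$, where the polynomial $q$ has its zeros in the open left half-plane and $\deg p_j<\deg q$. By the Fej\'er--Riesz theorem, there is a polynomial $p$ with no zeros in the open right half-plane such that $|p|^2=\sum_j|p_j|^2$ on the imaginary axis. Since $\deg p<\deg q$, we have $p/q=\wh f$ for some $f\in L^2$, and $\norm f=1$ by Plancherel's theorem.

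The column $G=(p_j/p)_j$ has norm one on the imaginary axis, so it has no poles there or at infinity. It has none in the open right half-plane either. Hence $\norm{G(T)}\le1$, and the claim follows from $\wh f_j(T)=G_j(T)\wh f(T)$.
\end{proof}

\section{General coefficients}\label{sec:general}

When $A$ or $B$ is zero, the solution is a one-sided multiple of $C$, and $\kappa_2(X)$ is easy to bound~\cite[Sec.~3]{faha26}. The same is true if $PXQ$ is close to $C$ for some fixed matrices $P$ and $Q$. We show that this is the only way in which a bound on $\kappa_2(C)$ can guarantee full rank, if the guarantee is to hold for all the equations
\begin{equation}\label{eq:rep}
A^{(p)}X-XB^{(p)}=C,\qquad C\in\C^{pm\times pn},\quad p=1,2,\dots
\end{equation}
This requirement is natural for a priori bounds, because taking copies does not change the spectrum, numerical range, pseudospectra, or extreme singular values of a matrix.

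\begin{theorem}\label{thm:general}
Let $A$ and $B$ have no common eigenvalue, and let $1\le k<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $p$ and all $C$ with $\kappa_2(C)\le k$, the solution to~\eqref{eq:rep} has full rank.
\item[(b)] There are $P\in\C^{m\times m}$, $Q\in\C^{n\times n}$, and $\theta<1/k$ such that, for all $p$ and all $C$, the solution to~\eqref{eq:rep} satisfies $\norm{P^{(p)}XQ^{(p)}-C}\le\theta\norm C$.
\end{enumerate}
If (b) holds, then $P$ and $Q$ are nonsingular, and for $\kappa_2(C)\le k$ we have
\begin{equation}\label{eq:general}
\kappa_2(X)\le\kappa_2(P)\,\kappa_2(Q)\,\frac{(1+\theta)\,\kappa_2(C)}{1-\theta\,\kappa_2(C)} .
\end{equation}
\end{theorem}

\begin{proof}
Assume (b). If $w^*P=0$ or $Qv=0$ for unit vectors $w$ and $v$, then $C=wv^*$ gives $\theta\ge1$, which is false. The singular values of $P^{(p)}XQ^{(p)}$ lie between $\sigma_{\min}(C)-\theta\norm C$ and $(1+\theta)\norm C$. This proves~\eqref{eq:general} and (a).

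Now assume (a). Let $\chi$ be the characteristic polynomial of $B$, so that $\chi(A)$ is nonsingular. Following Jameson~\cite{jame68}, we expand $\chi(A)X=\chi(A)X-X\chi(B)$ by means of $A^iX-XB^i=\sum_{j=1}^iA^{i-j}CB^{j-1}$. This yields $G_1,\dots,G_n\in\C^{m\times m}$, independent of $p$ and $C$, such that the solution to~\eqref{eq:rep} is
\begin{equation}\label{eq:jameson}
X=\sum_{j=1}^nG_j^{(p)}\,C\,(B^{(p)})^{j-1}.
\end{equation}
For $c=(c_1,\dots,c_n)$ with $c_j\in\C^{pm}$, let $\Gamma_c=[c_i^*c_j]$. For $y\in\C^{pn}$, let $y_j=(B^{(p)})^{j-1}y$ and $\Gamma_y=[y_i^*y_j]$. Let $\mathcal S$ be the set of all pairs $(\Gamma_c-\Gamma_y,\;k^2\Gamma_y-\Gamma_c)$, where $p$ is arbitrary and
\[
\sum_jG_j^{(p)}c_j=0,\qquad\norm y^2+\sum_j\norm{c_j}^2=1 .
\]
By splitting the vectors into $p$ blocks, we see that $\mathcal S$ is the convex hull of the compact set obtained for $p=1$. Hence $\mathcal S$ is compact and convex.

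Suppose that $\mathcal S$ contains a pair of positive semidefinite matrices. Then $y\ne0$, and $y_j\mapsto c_j$ defines a linear map from $\operatorname{span}\{y_j\}$ onto $\operatorname{span}\{c_j\}$ with singular values in $[1,k]$. As $m\ge n$, we can extend it to a matrix $C$ by mapping the orthogonal complement of the first space isometrically into that of the second. Then $\kappa_2(C)\le k$, and $Xy=0$ by~\eqref{eq:jameson}, contrary to (a).

We can therefore separate $\mathcal S$ strictly from the cone of such pairs. There are $U,V\succeq0$ such that $\Tr(US_1)+\Tr(VS_2)<0$ for all $(S_1,S_2)\in\mathcal S$. Let $p=1$ and write $Gc=\sum_jG_jc_j$. Taking first $y=0$ and then $c=0$, we obtain
\begin{equation}\label{eq:sep}
\Tr\bigl((U-V)\Gamma_c\bigr)\le0\quad(c\in\ker G),\qquad
\Tr\bigl((U-k^2V)\Gamma_y\bigr)>0\quad(y\ne0).
\end{equation}

Two positive semidefinite matrices are simultaneously diagonalizable by congruence~\cite[Sec.~7.6]{hojo13}. Thus $U=\sum_i\alpha_iv_iv_i^*$ and $V=\sum_i\beta_iv_iv_i^*$, where $\alpha_i,\beta_i\ge0$ and $v_1,\dots,v_n$ is a basis of $\C^n$. Since $k\ge1$, subtracting $\min\{\alpha_i,\beta_i\}$ from both $\alpha_i$ and $\beta_i$ preserves~\eqref{eq:sep}, so we may assume that $\alpha_i\beta_i=0$. Put $c[v_i]=\sum_j(v_i)_jc_j$, so that $v_i^*\Gamma_cv_i=\norm{c[v_i]}^2$.

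At least one $\alpha_i$ is positive, by the second inequality in~\eqref{eq:sep}. If two were positive, the tuples $c$ with $c[v_i]=0$ for all the other indices would form a space of dimension $2m$. This space would meet $\ker G$, which has codimension at most $m$, in a nonzero tuple violating the first inequality. After reordering and rescaling the $v_i$, some possibly by zero, we thus have $U=v_1v_1^*$ and $V=\sum_{i\ge2}v_iv_i^*$. With $h_i(z)=\sum_j(v_i)_jz^{j-1}$, the inequalities~\eqref{eq:sep} become
\begin{equation}\label{eq:sep2}
\norm{c[v_1]}^2\le\sum_{i\ge2}\norm{c[v_i]}^2\quad(c\in\ker G),\qquad
h_1(B)^*h_1(B)\succ k^2\sum_{i\ge2}h_i(B)^*h_i(B).
\end{equation}

By the first of these, there is a block row $[L_2,\dots,L_n]$ of norm at most one such that $c[v_1]=\sum_{i\ge2}L_ic[v_i]$ on $\ker G$. The linear map $c\mapsto c[v_1]-\sum_{i\ge2}L_ic[v_i]$ vanishes on $\ker G$, and so it equals $PG$ for some $P\in\C^{m\times m}$. By the second, $Q=h_1(B)^{-1}$ exists. Applying the identity for $PG$ blockwise to $c_j=C(B^{j-1}Q)^{(p)}y$, for arbitrary $y$, gives
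\[
C-P^{(p)}XQ^{(p)}=\sum_{i\ge2}L_i^{(p)}\,C\,\bigl(h_i(B)Q\bigr)^{(p)} .
\]
The right-hand side has norm at most $\theta\norm C$, where $\theta^2=\norm{\sum_{i\ge2}Q^*h_i(B)^*h_i(B)Q}$. By~\eqref{eq:sep2}, $\theta<1/k$.
\end{proof}

\begin{remark}
Dieudonn\'e~\cite{dieu49} shows that a linear bijection of square matrices that preserves nonsingularity in both directions is, up to transposition, a two-sided multiplication. Christensen~\cite{chri97} studies maps whose block extensions preserve invertibility. Theorem~\ref{thm:general} is a quantitative statement of the same kind, in which only matrices of bounded condition number are required to keep full rank.
\end{remark}

\section{Sharp bounds using the integral representation}\label{sec:main}

For positive stable coefficients, Lemma~\ref{lem:split} suggests $P=\wh f(A)^{-1}$ and $Q=\wh f(D)^{-*}$. We obtain a better constant than that in~\eqref{eq:general} by weighing the main term against the remainder in a single quadratic form.

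\begin{definition}
For a positive stable matrix $A$ and $k\ge-1$, let
\begin{equation}\label{eq:sk}
s_k(A)=\max_{\norm f=1}\ \lambda_{\min}\Bigl((1+k)\,\wh f(A)\wh f(A)^*-kH_A\Bigr).
\end{equation}
\end{definition}

Let $\mathcal E_A\subset L^2$ be the finite-dimensional space spanned by the complex conjugates of the entries of $e^{-tA}$. The matrix $\wh f(A)$ depends only on the orthogonal projection of $f$ onto $\mathcal E_A$, so the maximum exists and is attained in $\mathcal E_A$. The matrix in~\eqref{eq:sk} equals $F_AF_A^*-kR_A$, and hence $s_k(A)$ is nonincreasing in $k$. We also have $s_{-1}(A)=\lambda_{\min}(H_A)$ and $s_k(A^{(p)})=s_k(A)$.

We can now state our main result. Note that any trial function $f$ gives a lower bound on $s_k$, which can be used in place of $s_k$ whenever it is positive.

\begin{theorem}\label{thm:main}
Let $A\in\C^{m\times m}$ and $D\in\C^{n\times n}$ be positive stable, with $m\ge n$, and let $AX+XD^*=C$.
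\begin{enumerate}
\item[(i)] Let $C$ have full rank and let $k=\kappa_2(C)$. If $s_k(A\oplus D)>0$, then
\begin{equation}\label{eq:main}
\sigma_n(X)\ge s_k(A\oplus D)\,\sigma_n(C),\qquad
\kappa_2(X)\le\frac{\norm{H_A}^{1/2}\norm{H_D}^{1/2}}{s_k(A\oplus D)}\,\kappa_2(C).
\end{equation}
\item[(ii)] Let $D=A$ and let $C$ be Hermitian. For every $j$ with $\lambda_j(C)>0$,
\[
\lambda_j(X)\ge s_{k_j}(A)\,\lambda_j(C),\qquad k_j=-\lambda_n(C)/\lambda_j(C)\ge-1 .
\]
In particular, if $C\succ0$, then~\eqref{eq:main} holds with $k=-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Scale $C$ so that $\sigma_n(C)=1$ and $\norm C=k$. Let $f$ attain $s=s_k(A\oplus D)$. In the notation of Lemma~\ref{lem:split},
\[
F_AF_A^*\succeq sI+kR_A,\qquad F_DF_D^*\succeq sI+kR_D,
\]
so $F_A$ and $F_D$ are nonsingular. Given a unit vector $y$, choose the unit vector $x$ for which $F_A^*x$ is a positive multiple of $CF_D^*y$. Put $\alpha=(x^*R_Ax)^{1/2}$ and $\beta=(y^*R_Dy)^{1/2}$. Then
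\[
x^*F_ACF_D^*y=\norm{F_A^*x}\,\norm{CF_D^*y}\ge\norm{F_A^*x}\,\norm{F_D^*y}
\ge\sqrt{s+k\alpha^2}\,\sqrt{s+k\beta^2}\ge s+k\alpha\beta,
\]
where the last step is the Cauchy--Schwarz inequality. By~\eqref{eq:split}, $x^*Xy$ differs from the left-hand side by at most $k\alpha\beta$. Hence $\norm{Xy}\ge s$, which is the first inequality in~\eqref{eq:main}. The second follows from Lemma~\ref{lem:basic}.

(ii) Write $\lambda_i=\lambda_i(C)$ and let $f$ attain $s_{k_j}(A)$. The matrix $X-\lambda_nH_A$ solves~\eqref{eq:lyap} with right-hand side $C-\lambda_nI\succeq0$, so Lemma~\ref{lem:split} gives
\[
X\succeq F_A(C-\lambda_nI)F_A^*+\lambda_nH_A .
\]
The vectors $x$ for which $F_A^*x$ lies in the span of the first $j$ eigenvectors of $C$ form a space of dimension at least $j$. For a unit vector in this space,
\[
x^*Xx\ge(\lambda_j-\lambda_n)\norm{F_A^*x}^2+\lambda_nx^*H_Ax
=\lambda_j\,x^*\bigl((1+k_j)F_AF_A^*-k_jH_A\bigr)x\ge\lambda_j\,s_{k_j}(A).
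\]
The Courant--Fischer theorem gives the bound on $\lambda_j(X)$. For the last claim, take $j=n$ and use Lemma~\ref{lem:basic}.
\end{proof}

For $D=A$ and $C\succ0$, the bound is $\kappa_2(X)\le\kappa_2(H_A)\kappa_2(C)$, which implies~\eqref{eq:FH} by Lemma~\ref{lem:basic}. It is attained for the coefficient $A^{(2)}$ and $C=I\oplus tI$, for any $t\ge1$. For indefinite $C$ with $s_{\kappa_2(C)}(A)>0$, part (ii) applied to $\pm C$ shows that $X$ and $C$ have the same inertia.

We next show that, for every coefficient to which~\eqref{eq:FH} applies, neither the hypothesis nor the constant in part (i) can be improved once copies are allowed.

\begin{theorem}\label{thm:sharp}
Let $A\in\C^{n\times n}$ be strictly accretive, let $k\ge1$, and let $p=n+1$. There is a Hermitian matrix $C$ with $\kappa_2(C)=k$ such that the solution to $A^{(p)}X+X(A^{(p)})^*=C$ is singular if $s_k(A)\le0$, and satisfies
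\[
\kappa_2(X)=\frac{\norm{H_A}}{s_k(A)}\,\kappa_2(C)\qquad\text{if } s_k(A)>0 .
\]
\end{theorem}

\begin{proof}
Let $\sigma=\max\{s_k(A),0\}$ and $W=\sigma I+kH_A\succ0$. Since
\[
AW+WA^*=\sigma(A+A^*)+kI\succ0,
\]
the matrix $T=W^{-1/2}AW^{1/2}$ is strictly accretive. For $f\in L^2$, define
\[
\Omega(f)=(1+k)\,\wh f(A)^*W^{-1}\wh f(A)=(1+k)\,W^{-1/2}\,\wh f(T)^*\wh f(T)\,W^{-1/2},
\]
and let $\mathcal K$ be the convex hull of the compact set $\{\Omega(f):f\in\mathcal E_A,\ \norm f=1\}$.

We claim that no $\Omega\in\mathcal K$ satisfies $\Omega\succ I$. Otherwise, Lemma~\ref{lem:merge} would give a single $f$ with $\norm f=1$ and $\Omega(f)\succ I$. All singular values of the square matrix $W^{-1/2}\wh f(A)$ would then exceed $(1+k)^{-1/2}$. This means that $(1+k)\wh f(A)\wh f(A)^*\succ W$, and so $s_k(A)>\sigma$, a contradiction.

Letting $Z$ range over the positive semidefinite matrices of trace one, we obtain from the minimax theorem
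\[
\min_Z\max_{\Omega\in\mathcal K}\Tr(Z\Omega)=\max_{\Omega\in\mathcal K}\lambda_{\min}(\Omega)\le1 .
\]
Write a minimizer as $Z=\sum_{i=1}^nu_iu_i^*$, and stack $u_1,\dots,u_n,0$ into a unit vector $u\in\C^{pn}$. By projecting onto $\mathcal E_A$, we see that every $f\in L^2$ with $\norm f=1$ satisfies
\[
(1+k)\,\bigl\lVert(W^{(p)})^{-1/2}\wh f(A^{(p)})u\bigr\rVert^2=\Tr\bigl(Z\Omega(f)\bigr)\le1 .
\]
Therefore $(1+k)|z^*\wh f(A^{(p)})u|^2\le z^*W^{(p)}z$ for every vector $z$. Taking the supremum over $f$ yields
\begin{equation}\label{eq:dual}
(1+k)\int_0^\infty\bigl|z^*e^{-tA^{(p)}}u\bigr|^2\,dt\le\sigma\norm z^2+k\,z^*H_A^{(p)}z .
\end{equation}
Now let
\begin{equation}\label{eq:extremal}
C=(1+k)\,uu^*-kI .
\end{equation}
Its distinct eigenvalues are $1$ and $-k$, so $\kappa_2(C)=k$. By the integral representation, \eqref{eq:dual} says that the corresponding solution satisfies $\lambda_1(X)\le\sigma$.

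If $s_k(A)>0$, then Theorem~\ref{thm:main}(ii) with $j=1$ gives $\lambda_1(X)=s_k(A)$, so $\sigma_{\min}(X)\le s_k(A)$. The last diagonal block of $X$ is $-kH_A$, so $\norm X\ge k\norm{H_A}$. Hence $\kappa_2(X)\ge k\norm{H_A}/s_k(A)$, and Theorem~\ref{thm:main}(i) gives equality.

If $s_k(A)\le0$, then $\lambda_1(X)\le0$. Move $u$ in~\eqref{eq:extremal} along the complex unit sphere to a vector with $u^*A^{(p)}=\lambda u^*$. At the end of the path we have $1=u^*Cu=2(\operatorname{Re}\lambda)\,u^*Xu$, and so $\lambda_1(X)>0$. By continuity, $\lambda_1(X)=0$ at some point of the path.
\end{proof}

\begin{remark}
If $A$ is real, the extremal right-hand side can be taken real and symmetric at the cost of doubling $p$. It suffices to replace $C=C_1+\mathrm iC_2$, with $C_1$ and $C_2$ real, by $\bigl[\begin{smallmatrix}C_1&-C_2\\C_2&C_1\end{smallmatrix}\bigr]$. This only doubles the multiplicities of the singular values of $C$ and $X$.
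\end{remark}

\begin{remark}
The proof also shows how to compute the bound when $A$ is strictly accretive and $k\ge1$. For any $\sigma\ge0$, we have $s_k(A)>\sigma$ if and only if the set $\mathcal K$ built from $W=\sigma I+kH_A$ contains a matrix $\Omega\succ I$. Since $\mathcal K$ is a linear image of the positive semidefinite matrices of trace one and order $\dim\mathcal E_A\le n$, this is a semidefinite feasibility problem.
\end{remark}

\section{Explicit bounds for intervals and disks}\label{sec:explicit}

We return to~\eqref{eq:sylv}. Let $b_1<b_2<a_1<a_2$, and put
\[
\gamma=\frac{(a_1-b_1)(a_2-b_2)}{(a_1-b_2)(a_2-b_1)}>1,\qquad
c=\Bigl(\frac{1+\sqrt\gamma}{2}\Bigr)^{1/2},\qquad\varphi=\frac{1+\sqrt5}{2}.
\]
We consider two classes of coefficients, each with its own constant $\delta\in(0,1]$.
\begin{enumerate}
\item[C1.] $A$ and $B$ are Hermitian, with spectra in $[a_1,a_2]$ and $[b_1,b_2]$, respectively. Here
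\[
\delta=\begin{cases}
1-c^{-2}, & c\le\varphi,\\[2pt]
(2c^2-1)/(c+1)^2, & \varphi<c\le1+\sqrt3,\\[2pt]
1, & c>1+\sqrt3 .
\end{cases}
\]
\item[C2.] $\norm{A-\frac{a_1+a_2}2I}\le\frac{a_2-a_1}2$ and $\norm{B-\frac{b_1+b_2}2I}\le\frac{b_2-b_1}2$. Here $\delta=\min\{c^2-1,\,1\}$.
\end{enumerate}
Any two disjoint closed disks can be brought to the position in C2 by a shift and a rotation. In C1 with $c\le\varphi$, the constant $\delta=(\sqrt\gamma-1)/(\sqrt\gamma+1)$ is the first Zolotarev number of the two intervals. Zolotarev numbers are used in~\cite{beto19,faha26} to obtain lower bounds on $\kappa_2(X)$.

\begin{theorem}\label{thm:explicit}
Let $A$ and $B$ belong to class C1 or C2. If $\kappa_2(C)<1/\delta$, then the solution to~\eqref{eq:sylv} has full rank and
\begin{equation}\label{eq:explicit}
\kappa_2(X)\le\frac{a_2-b_1}{a_1-b_2}\cdot\frac{(1+\delta)\,\kappa_2(C)}{1-\delta\,\kappa_2(C)} .
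\end{equation}
The threshold $1/\delta$ is best possible for every choice of $b_1,b_2,a_1,a_2$, in the following sense. Class C1 contains a real equation of order at most three with a singular solution and a symmetric $C$ whose distinct eigenvalues are $\delta$ and $-1$. For every $k>1/\delta$, class C2 contains a real equation with a singular solution and $\kappa_2(C)=k$.
\end{theorem}

The proof begins with a reduction to symmetric intervals by a M\"obius transformation, a device familiar from Zolotarev problems~\cite{beto19}. For C1 we then build $f$ from the equilibrium measure of the normalized Cauchy kernel, which turns out to have at most three atoms in the range that matters. For C2 we use the series of Smith~\cite{smit68}.

\begin{proof}
\emph{Reduction.} Define $\ell>0$ by $\cosh\ell=c$, and let $\tau=e^{2\ell}$. The points $-\tau,-1/\tau,1/\tau,\tau$ have cross-ratio $\cosh^22\ell=\gamma$, so a real M\"obius transformation $\psi$ maps them to $b_1,b_2,a_1,a_2$. It maps $[-\tau,\tau]$ increasingly onto $[b_1,a_2]$, and hence
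\[
\psi(z)=\psi(0)+\frac{rz}{1+\eta z},\qquad r>0,\quad|\eta|\tau<1,\qquad a_2-b_1=\frac{2r\tau}{1-\eta^2\tau^2}.
\]
Put $M=\psi^{-1}(A)$ and $D=-\psi^{-1}(B^*)$. Substitution shows that
\begin{equation}\label{eq:moebius}
X=r^{-1}(I+\eta M)\,Y\,(I-\eta D)^*,\qquad\text{where}\quad MY+YD^*=C .
\end{equation}
Assuming that $\delta<1$, we shall find $f$ with $\norm f=1$ such that, for $N\in\{M,D\}$ and either sign,
\begin{equation}\label{eq:two}
H_N\preceq(1+\delta)F_NF_N^*,\qquad
\bigl\lVert\bigl((I\pm\eta N)F_N\bigr)^{-1}\bigr\rVert\le\frac{\sqrt{2\tau(1+\delta)}}{1\pm\eta\tau}.
\end{equation}
The first inequality says that $R_N\preceq\delta F_NF_N^*$, so Lemma~\ref{lem:split} gives $\norm{F_M^{-1}YF_D^{-*}-C}\le\delta\norm C$. The second inequality and~\eqref{eq:moebius} then give
\[
\sigma_n(X)\ge\frac{1-\eta^2\tau^2}{2r\tau(1+\delta)}\bigl(\sigma_n(C)-\delta\norm C\bigr)
=\frac{\sigma_n(C)-\delta\norm C}{(1+\delta)(a_2-b_1)} .
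\]
In both classes $\norm{e^{-tA}}\le e^{-a_1t}$ and $\norm{e^{tB}}\le e^{b_2t}$ for $t\ge0$. Thus $X=\int_0^\infty e^{-tA}Ce^{tB}dt$ has norm at most $\norm C/(a_1-b_2)$, and~\eqref{eq:explicit} follows. It remains to prove~\eqref{eq:two} and to construct the singular solutions.

\medskip
\emph{Class C1.} The matrices $M$ and $D$ are Hermitian with spectra in $[1/\tau,\tau]$. Let $c\le1+\sqrt3$. Place a weight $w_0$ at $\xi_0=0$ and equal weights $w_{-1}=w_1$ at $\xi_{\pm1}=\pm\ell$. For $|\xi|\le\ell$ and $z=\cosh\xi\in[1,c]$, let
\[
\Phi(\xi)=\sum_iw_i\sech(\xi-\xi_i)=\frac{2w_1cz}{z^2+c^2-1}+\frac{w_0}{z}.
\]
If $c\le\varphi$, we take $w_0=0$ and $2w_1=2-c^{-2}$. Since $c-1/c\le1$,
\[
\Phi(\xi)-1=\frac{(c-z)(z-c+1/c)}{z^2+c^2-1}\ge0 .
\]
If $\varphi<c\le1+\sqrt3$, then $z_0=(c^2-c-1)/(c+1)$ lies in $(0,1]$. We take
\[
w_0=\frac{cz_0}{c^2-1}\in(0,z_0),\qquad2w_1=\frac{1+c+z_0-w_0}{c}>0,
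\]
so that $w_0+2w_1=(3c^2+2c)/(c+1)^2$ and
\[
\Phi(\xi)-1=\frac{(c-z)(z-1)(z-z_0)}{z(z^2+c^2-1)}\ge0 .
\]
In both cases $\sum_iw_i=1+\delta$, and $\Phi\ge1$ on $[-\ell,\ell]$, with equality at each $\xi_i$ of positive weight.

For $x>0$, let $e_x(t)=\sqrt{2x}\,e^{-xt}$. If $x=e^{2\xi}$ and $x'=e^{2\xi'}$, then $\langle e_x,e_{x'}\rangle=\sech(\xi-\xi')$. Put $x_i=e^{2\xi_i}$ and $f=(1+\delta)^{-1/2}\sum_iw_ie_{x_i}$. Then
\[
\norm f^2=\frac{\sum_iw_i\Phi(\xi_i)}{1+\delta}=1,\qquad
\sqrt{2x(1+\delta)}\;\wh f(x)=\Phi(\xi)\ge1\quad\text{for } x\in[1/\tau,\tau].
\]
As $H_N=(2N)^{-1}$, this proves the first inequality in~\eqref{eq:two}. The second follows because $\sqrt x/(1\pm\eta x)$ is increasing on $(0,\tau]$.

For the singular solution, keep only the nodes of positive weight and take
\[
M=D=\diag(x_i),\qquad u_i=\sqrt{w_i/(1+\delta)},\qquad C=(1+\delta)uu^T-I .
\]
Since $\norm u=1$, the distinct eigenvalues of $C$ are $\delta$ and $-1$. The matrix $2M^{1/2}YM^{1/2}$ has entries $C_{ij}\sech(\xi_i-\xi_j)$, so its product with $u$ has entries $u_i(\Phi(\xi_i)-1)=0$. By~\eqref{eq:moebius}, the equation with $A=\psi(M)$ and $B=\psi(-M)$ has a singular solution. If $c>1+\sqrt3$, we use the nodes and weights for $c=1+\sqrt3$. These nodes lie in $[-\ell,\ell]$ and correspond to $\delta=1$.

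\medskip
\emph{Class C2.} Let $\Delta$ be the closed disk with diameter $[1/\tau,\tau]$. The map $\psi$ sends $\Delta$ and $-\Delta$ onto the two disks in C2. Hence $N\in\{M,D\}$ has its spectrum in $\Delta$, and Lemma~\ref{lem:vn} gives $\norm{g(N)}\le\max_\Delta|g|$ for every rational $g$ without poles in $\Delta$. In particular, $T=(N-I)(N+I)^{-1}$ has norm at most $(\tau-1)/(\tau+1)=\tanh\ell$.

Let $\delta=c^2-1<1$ and $f(t)=\sqrt2\,e^{-t}$, so that $F_N=\sqrt2\,(N+I)^{-1}$. The equation for $H_N$ is equivalent to $H_N-TH_NT^*=F_NF_N^*$, and therefore
\[
H_N=F_N\Bigl(\sum_{j\ge0}T^j(T^*)^j\Bigr)F_N^*\preceq\frac{F_NF_N^*}{1-\tanh^2\ell}=(1+\delta)F_NF_N^* .
\]
The real M\"obius transformation $g(z)=(z+1)/\bigl(\sqrt2\,(1\pm\eta z)\bigr)$ is positive and increasing on $[1/\tau,\tau]$. It maps $\Delta$ onto the disk with diameter $[g(1/\tau),g(\tau)]$, so $\max_\Delta|g|=g(\tau)$. Since $(\tau+1)^2=4\tau c^2$, this completes the proof of~\eqref{eq:two}.

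Finally, let $c$ be arbitrary and let $k>1/\delta$. Then $1/k<c^2-1=\sum_{j\ge1}\tanh^{2j}\ell$, so there are $n$ and $0<\rho\le\tanh\ell$ with $\sum_{j=1}^{n-1}\rho^{2j}=1/k$. Let $T$ be the $n\times n$ matrix with $\rho$ on the superdiagonal and zeros elsewhere, and take
\[
M=D=(I+T)(I-T)^{-1},\qquad C=\diag(1/k,-1,\dots,-1).
\]
By Lemma~\ref{lem:vn}, $A=\psi(M)$ and $B=\psi(-M^*)$ belong to C2. As above, $F_M^{-1}YF_M^{-*}=\sum_{j\ge0}T^jC(T^*)^j$. This matrix is diagonal and its $(1,1)$ entry is zero, so $X$ is singular.
\end{proof}

\subsection{The exact worst case for positive definite coefficients}

Although the threshold in Theorem~\ref{thm:explicit} is exact, the bound~\eqref{eq:explicit} below the threshold is in general not attained. For a common spectral interval $[1,\nu]$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give the exact worst case explicitly, as long as $\nu^{1/4}+\nu^{-1/4}\le2\varphi$. This means that $\nu\le\nu_0\approx69.76$.

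\begin{proposition}\label{prop:exact}
Let $1<\nu\le\nu_0$, $k\ge1$, and $K>0$, and put
\[
q_1=\sqrt{1+1/K},\qquad q_2=\sqrt{1+\nu/K},\qquad\omega=2\sqrt\nu/(1+\nu).
\]
The solution to $AX+XD=C$ satisfies $\kappa_2(X)\le K$ for all Hermitian $A$ and $D$, of any orders $m\ge n$, with spectra in $[1,\nu]$, and for all $C$ with $\kappa_2(C)\le k$, if and only if
\begin{equation}\label{eq:exact}
\frac1k\ge\frac\nu K+\frac{\max\{q_1-\omega q_2,\,0\}^2}{1-\omega^2}.
\end{equation}
\end{proposition}

\begin{proof}
The unit functions $e_x(t)=\sqrt{2x}\,e^{-xt}$ satisfy $\langle f,e_x\rangle=\sqrt{2x}\,\wh f(x)$ and $\langle e_1,e_\nu\rangle=\omega$. If $|\langle f,e_1\rangle|=t_1$ and $|\langle f,e_\nu\rangle|=t_2$, then
\[
\norm f^2\ge t_2^2+(t_1-\omega t_2)^2/(1-\omega^2).
\]
On the quadrant $t_1\ge q_1$, $t_2\ge q_2$, this convex function is smallest at $(\max\{q_1,\omega q_2\},q_2)$, as the signs of its partial derivatives show. Let $\mu$ be the minimum, so that~\eqref{eq:exact} reads $\mu\le1+1/k$. Let $f_0$ be the real linear combination of $e_1$ and $e_\nu$ whose inner products with $e_1$ and $e_\nu$ are the coordinates of the minimizer. Then $\norm{f_0}^2=\mu$.

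Suppose that $\kappa_2(X)\le K$ always holds. Theorem~\ref{thm:sharp} with $A=\diag(1,\nu)$ gives $s_k(A)\ge k/(2K)$. A maximizer in~\eqref{eq:sk}, multiplied by $\sqrt{1+1/k}$, then has $t_1\ge q_1$ and $t_2\ge q_2$. Hence $\mu\le1+1/k$.

For the converse, we first show that
\begin{equation}\label{eq:major}
\sqrt2\,\wh f_0(x)\ge y,\qquad\text{where } y=\sqrt{v+1/K},\quad v=1/x,\quad x\in[1,\nu].
\end{equation}
This holds at both endpoints. After multiplication by $(v+1)(v+1/\nu)/v$, the left-hand side is affine in $v$. So it suffices to show that $\Psi(v)=y(v+1)(v+1/\nu)/v$ lies below its chord on $[1/\nu,1]$. Let $\beta<\alpha$ be the values of $y$ at the endpoints. Then
\[
\Psi(v)=2(1+1/\nu)\,y-y(\alpha^2-y^2)(y^2-\beta^2)/v,
\]
and the chord is $2(1+1/\nu)(y^2+\alpha\beta)/(\alpha+\beta)$. The chord minus $\Psi$ equals
\[
(\alpha-y)(y-\beta)\Bigl[\frac{y(\alpha+y)(\beta+y)}{v}-\frac{2(1+1/\nu)}{\alpha+\beta}\Bigr].
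\]
We have $v\le y^2$, $1+1/\nu\le\alpha^2+\beta^2$, and $(\alpha+y)(\beta+y)/y\ge(\sqrt\alpha+\sqrt\beta)^2$. The bracket is therefore at least
\[
(\sqrt\alpha+\sqrt\beta)^2-\frac{2(\alpha^2+\beta^2)}{\alpha+\beta}=\frac{4\alpha\beta\,(1+d-d^2)}{\alpha+\beta},\qquad d=\frac{\alpha+\beta}{2\sqrt{\alpha\beta}} .
\]
Since $\alpha/\beta\le\sqrt\nu$ and $\nu\le\nu_0$, we have $1\le d\le\varphi$. This proves~\eqref{eq:major}.

Now assume~\eqref{eq:exact}, and let $k'=\kappa_2(C)\le k$ and $f=f_0/\sqrt\mu$. Since $\mu\le1+1/k'$, inequality~\eqref{eq:major} gives
\[
(1+k')\wh f(x)^2-\frac{k'}{2x}\ge\frac{k'}{2K},\qquad x\in[1,\nu].
\]
Thus $s_{k'}(A\oplus D)\ge k'/(2K)$. As $\norm{H_A},\norm{H_D}\le1/2$, Theorem~\ref{thm:main} gives $\kappa_2(X)\le K$.
\end{proof}

For $K=\nu k$, condition~\eqref{eq:exact} reduces to $q_1\le\omega q_2$, that is, to
\[
k\le\frac{3\nu+1}{\nu(\nu-1)} .
\]
The bound $\nu k$ that~\eqref{eq:FH} gives for $D=A$ and $C\succ0$ therefore holds in this range for all the equations in Proposition~\ref{prop:exact}, and it fails outside it. For $\nu>\nu_0$, Theorem~\ref{thm:explicit} still gives the exact threshold, but we have not found a closed form for the worst case below it.

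\section{Examples}\label{sec:examples}

We first revisit the counterexample that motivates the definiteness assumptions in~\cite{faha26}.

\begin{example}
In~\cite[Ex.~1]{faha26}, $A=J$ and $B=-2J$, where $J=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$. The solution $X=\diag(\varepsilon,1)$, with $0\le\varepsilon<1$, corresponds to $\kappa_2(C)=(2+\varepsilon)/(1+2\varepsilon)$. For any $C$ we have $\frac32XJ-C=-\frac12JCJ$, and the same identity holds for copies of $J$. Theorem~\ref{thm:general} with $P=I$, $Q=\frac32J$, and $\theta=\frac12$ gives
\[
\kappa_2(X)\le\frac{3\,\kappa_2(C)}{2-\kappa_2(C)}\qquad\text{if }\kappa_2(C)<2 .
\]
The example thus becomes singular exactly at the threshold. For $\varepsilon>0$ the bound equals $(2+\varepsilon)/\varepsilon$, while the true condition number is $1/\varepsilon$.
\end{example}

The next example shows that, for indefinite $C$, the Hermitian part of $A$ no longer controls the conditioning.

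\begin{example}
Let $A=\bigl[\begin{smallmatrix}1&\mu\\-\mu&1\end{smallmatrix}\bigr]$ with $\mu$ real, so that $\kappa_2(A+A^*)=1$ and $H_A=I/2$. The inner product of the unit functions $\sqrt2\,e^{-(1\pm\mathrm i\mu)t}$ has modulus $\omega=(1+\mu^2)^{-1/2}$. The largest value of $\min_\pm2|\wh f(1\pm\mathrm i\mu)|^2$ over $\norm f=1$ is therefore $(1+\omega)/2$. Since $A$ is normal, we obtain
\[
s_k(A)=\frac{(k+1)\omega-(k-1)}4,\qquad\kappa_2(X)\le\frac{2k}{(k+1)\omega-(k-1)}
\]
for the solution to~\eqref{eq:lyap}, where $k=\kappa_2(C)$ and the denominator is assumed positive. By Theorem~\ref{thm:sharp}, the bound is attained for $A^{(3)}$. For unitary $C$ it equals $\sqrt{1+\mu^2}$.
\end{example}

\begin{example}
Consider $AX+XD=C$ with $[a_1,a_2]=[1,\nu]$ and $[b_1,b_2]=[-\nu,-1]$, so that $c=(\nu^{1/4}+\nu^{-1/4})/2$. An elementary approach is to write $C=(A+tI)X+X(D-tI)$ with $t=(\nu+1)/2$ and to use $\norm X\le\norm C/2$. This guarantees full rank for $\kappa_2(C)<4/(\nu-1)$, and gives nothing for $\nu\ge5$. Table~\ref{tab:thresholds} compares this value with the exact thresholds. For $\nu=9$, the threshold $4$ in class C1 is reached by
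\[
A=D=\begin{bmatrix}1&0\\0&9\end{bmatrix},\qquad
C=\begin{bmatrix}-3&5\\5&-3\end{bmatrix},\qquad
X=-\frac16\begin{bmatrix}9&-3\\-3&1\end{bmatrix}.
\]
\end{example}

\begin{table}[ht]
\centering
\caption{Values of $\kappa_2(C)$ below which the solution has full rank. A dash means that no guarantee is obtained.}
\label{tab:thresholds}
\medskip
\begin{tabular}{lccccc}
\toprule
$\nu$ & $4$ & $9$ & $25$ & $81$ & $625$\\
\midrule
Elementary splitting & $4/3$ & -- & -- & -- & --\\
Theorem~\ref{thm:explicit}, class C2 & $8$ & $3$ & $5/4$ & -- & --\\
Theorem~\ref{thm:explicit}, class C1 & $9$ & $4$ & $9/4$ & $64/41$ & $324/313$\\
\bottomrule
\end{tabular}
\end{table}

Our last example shows that definiteness of all the data does not prevent singularity once the two coefficients differ.

\begin{example}
Let $\nu_*\approx773.98$ be the larger root of $\sqrt{\nu}+1/\sqrt{\nu}=14+8\sqrt3$, which corresponds to $c=1+\sqrt3$. If $A$ and $D$ are Hermitian with spectra in $[1,\nu]$ and $\nu<\nu_*$, then the solution to $AX+XD=I$ is nonsingular, by Theorem~\ref{thm:explicit}. For $\nu=\nu_*$, the same theorem gives a real $3\times3$ equation $AX+XD=C$ in which $C$ is symmetric and orthogonal and $X$ is singular. Multiplying by $C$ gives
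\[
(CAC)(CX)+(CX)D=I .
\]
Both coefficients are symmetric with spectra in $[1,\nu_*]$, and the solution $CX$ is singular. The constant $\nu_*$ is therefore best possible.
\end{example}

\end{document}
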